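\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cy}{\mathcal{C}}
\newcommand{\arm}{\mathrm{arm}}
\newcommand{\leg}{\mathrm{leg}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Statistical Properties of Jordan Blocks of\\ Laplace-Beltrami Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The Laplace-Beltrami operator $\Delta_\alpha$ on symmetric polynomials is diagonalized by the Jack polynomials unless $\alpha$ is a negative rational number $-a/b$. We ask how many eigenfunctions are left at these parameters and how large the Jordan blocks are. In degree $n$ and with at least $n$ variables, we give the Jordan form exactly. For fixed $\alpha=-a/b$ and at least $\sqrt n\log n$ variables, we prove that the number of independent eigenfunctions is asymptotic to a constant times $p(n)/n^{1/3}$, where $p(n)$ is the partition function. In the same range, the block sizes divided by an explicit multiple of $n^{1/3}$ have a limiting law that does not depend on $\alpha$. It is expressed through the local time of a Brownian motion with parabolic drift. The main step is a local limit theorem for a hook statistic of a uniform random partition.
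\end{abstract}

\section{Introduction}

Let $\Lambda_{n,m}$ be the space of complex symmetric polynomials in $y_1,\dots,y_m$ that are homogeneous of degree $n$. The Laplace-Beltrami operator
\begin{equation}\label{LB}
\Delta_\alpha=\frac{\alpha}{2}\sum_{i=1}^m y_i^2\frac{\partial^2}{\partial y_i^2}+\sum_{i\ne j}\frac{y_i^2}{y_i-y_j}\frac{\partial}{\partial y_i}
\end{equation}
is triangular in the monomial basis of $\Lambda_{n,m}$. Its eigenvalues, with algebraic multiplicity, are
\begin{equation}\label{eig}
\lambda_\kappa=n(m-1)+\sum_{(i,j)\in\kappa}\big(\alpha(j-1)-(i-1)\big),
\end{equation}
where $\kappa=(k_1,k_2,\dots)$ runs over the partitions of $n$ with at most $m$ parts (Stanley, 1989; Macdonald, 1995). In this paper $m$ is always the number of variables, and it is the same for all $\kappa$.

Jiang and Wang (2016) studied these eigenvalues statistically for $\alpha>0$. They drew $\kappa$ from four different measures and found four limiting laws. For such $\alpha$, a uniformly chosen partition amounts to a uniformly chosen member of an eigenbasis, namely the Jack polynomials. These polynomials form an eigenbasis for every $\alpha$ outside the negative rationals, since their coefficients have no poles there (Knop and Sahi, 1997).

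We consider the remaining parameters,
\[
\alpha=-\frac ab,\qquad a,b\ge 1\ \text{coprime integers}.
\]
Some Jack polynomials now have poles, and partitions no longer correspond to eigenfunctions. How many eigenfunctions are left? If a Jordan block is picked at random, how large is it? We show that the number of independent eigenfunctions is a fraction of order $n^{-1/3}$ of the dimension. We also find the limiting law of the block sizes, which are typically of order $n^{1/3}$, although the largest is of order $n$.

Jack polynomials at negative rational parameters have been studied since Feigin {\it et al}. (2002), who found large families without poles. These families serve as quantum Hall wave functions (Bernevig and Haldane, 2008). Non-semisimple behavior has been analyzed for related operators by Sergeev and Veselov (2014), who treat Jack-Laurent functions with irrational Jack parameter, and by Zhou (2026), who treats quantum KdV charges at central charge $-2$.

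The closest earlier work is geometric. It is known that $\Delta_\alpha$ is essentially the multiplication by a divisor class in the equivariant cohomology of the Hilbert scheme of points in the plane; see Lehn (1999), Okounkov and Pandharipande (2010) and Nakajima (2014). The parameter $-a/b$ leads to the subvariety of quasihomogeneous ideals, whose components were described by Evain (2004). The Betti numbers of the components were computed by Iarrobino and Yam\'eogo (2003) for $a=b=1$ and by Buryak (2012) for $a=1$. In general they are given by partition statistics studied by Loehr and Warrington (2009). Buryak and Feigin (2013) found a product formula for their sum over all components. Griffin {\it et al}. (2021) then determined the limiting Betti distribution, answering a question of Hausel and Rodriguez-Villegas.

Jordan blocks depend on the Betti numbers of each component {\it centered at its own middle degree}. The product formula loses this information. The centered distribution has a different scale and a different limit, and finding them is the main work of this paper. Theorem \ref{T1} is a short consequence of the geometry just cited, although we have not seen it stated. To our knowledge Theorems \ref{T2}--\ref{T4} are new, including the exponent $1/3$.

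\medskip
{\bf Organization of the paper:} Sections \ref{s1}--\ref{s3} state the results on the Jordan form, the number of eigenfunctions and the block sizes. Section \ref{s4} states the limit theorem on random partitions behind them. Section \ref{proofs} contains the proofs, and Section \ref{app} evaluates an integral.

\medskip
{\bf Notation:} We write $\kappa\vdash n$ for a partition of $n$, $p(n)$ for the number of these, and $(k_1',k_2',\dots)$ for the conjugate of $\kappa$. The cell $(i,j)\in\kappa$ has $\arm=k_i-j$ and $\leg=k_j'-i$. The integer part of $x$ is $[x]$. The integers $a,b$ are fixed, and the positive constants $c,C$ may depend on them. Limits are taken as $n\to\infty$, and $O_p$, $o_p$ denote bounds in probability.

\subsection{The Jordan form}\label{s1}

Define
\begin{gather*}
c^+(\kappa)=\#\{\text{cells with } a\cdot\arm=b(\leg+1)\},\qquad
c^-(\kappa)=\#\{\text{cells with } a(\arm+1)=b\cdot\leg\},\\
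W(\kappa)=c^+(\kappa)-c^-(\kappa).
\end{gather*}
The numbers $c^\pm(\kappa)$ are the orders of vanishing at $\alpha=-a/b$ of the two hook products that define the Jack measure.

\begin{theorem}\label{T1}
Let $\alpha=-a/b$ and $m\ge n\ge1$, and consider $\Delta_\alpha$ on $\Lambda_{n,m}$.

(i) For every $\lambda$ and every integer $s\ge0$, the number of Jordan blocks with eigenvalue $\lambda$ and size greater than $s$ is
\[
\#\big\{\kappa\vdash n:\ \lambda_\kappa=\lambda,\ W(\kappa)\in\{s,s+1\}\big\}.
\]

(ii) Write $n=(a+b)d+e$ with $0\le e<a+b$. The largest block size is $d+1$, and exactly $p(e)$ blocks have this size.
\end{theorem}

In particular, $\Delta_\alpha$ is diagonalizable on this space if and only if $n<a+b$. For $\alpha=-1$ and $n=6$, the space has dimension $11$ and the blocks have sizes $4,2,2,2,1$.

\subsection{The number of eigenfunctions}\label{s2}

Let $B(t)$, $t\in\R$, be a two-sided standard Brownian motion. Let $\ell(x)$ be the total local time of $B(t)+t^2$, so that $\int_\R F(B(t)+t^2)\,dt=\int_\R F(x)\ell(x)\,dx$ for measurable $F\ge0$. Set
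\begin{equation}\label{Theta}
\Theta=\Big(\frac13\int_\R\ell(x)^3\,dx\Big)^{1/2},\qquad
\gamma_n=\Big(\frac{24\,n}{\pi^2\,ab(a+b)}\Big)^{1/3}.
\end{equation}
Then $0<\Theta<\infty$ almost surely. Indeed, Section \ref{app} shows that
\begin{equation}\label{mean}
\E\,\Theta^2=\frac{2^{1/3}\,\Gamma(1/3)^3}{3\,\Gamma(2/3)^2}=4.40\ldots
\end{equation}

\begin{theorem}\label{T2}
We have $\E\,\Theta^{-1}<\infty$. Fix $\alpha=-a/b$ and let $m=m_n\ge\sqrt n\log n$. The number of linearly independent eigenfunctions of $\Delta_\alpha$ in $\Lambda_{n,m}$ is asymptotic to
\[
\sqrt{\frac2\pi}\;\E\big(\Theta^{-1}\big)\,\frac{p(n)}{\gamma_n}.
\]
\end{theorem}

In this range $\dim\Lambda_{n,m}\sim p(n)$. So the eigenfunctions span a vanishing fraction of the space, and to leading order this fraction depends on $\alpha$ only through $ab(a+b)$.

\subsection{Limit of the block sizes}\label{s3}

Let $\xi_1,\xi_2,\xi_3$ be i.i.d. standard normal variables independent of $\Theta$. The density of $\Theta\xi_1$ is
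\begin{equation}\label{f}
f(x)=\E\Big[\frac{1}{\sqrt{2\pi}\,\Theta}\,e^{-x^2/(2\Theta^2)}\Big].
\end{equation}

\begin{theorem}\label{T3}
Fix $\alpha=-a/b$ and let $m=m_n\ge\sqrt n\log n$. Let $J_n$ be the size of a random Jordan block of $\Delta_\alpha$ on $\Lambda_{n,m}$.

(i) If all blocks are equally likely, then $\PP(J_n>x\gamma_n)\to f(x)/f(0)$ for every $x\ge0$.

(ii) If a block is chosen with probability proportional to its size, then $J_n/\gamma_n$ converges weakly to $\Theta\,(\xi_1^2+\xi_2^2+\xi_3^2)^{1/2}$.
\end{theorem}

We leave two questions open.

\begin{problem}
Find the law of $\Theta$, or the value of $\E\,\Theta^{-1}$, in terms of special functions.
\end{problem}

\begin{problem}
Find the analogues of Theorems \ref{T2} and \ref{T3} when $m/\sqrt n$ has a finite limit.
\end{problem}

\subsection{A local limit theorem on random partitions}\label{s4}

\begin{theorem}\label{T4}
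Fix coprime $a,b\ge1$, and let $\kappa$ be uniform among the partitions of $n$. Then $W(\kappa)/\gamma_n$ converges weakly to $\Theta\xi_1$. Moreover, $f$ is bounded and continuous, and
\[
\sup_{s\in\Z}\Big|\gamma_n\,\PP\big(W(\kappa)\in\{s,s+1\}\big)-2f(s/\gamma_n)\Big|\to0.
\]
\end{theorem}

\noindent\textbf{Comments}. Here is the idea of the proof. Follow the function $ax+by$ along the boundary of the Young diagram. Near its minimum it is a random walk with parabolic drift. This gives the familiar cube-root scaling [e.g., Groeneboom (1989)], in which about $n^{1/3}$ steps are spread over about $n^{1/6}$ levels. After a suitable conditioning, $W$ is a sum of independent variables, one for each level, and a level visited $L$ times contributes a variance of order $L^3$. Hence $W$ is conditionally normal with a random variance of order $n^{2/3}$.

\section{Proofs}\label{proofs}

We begin with Theorem \ref{T1}, since a symmetry found in its proof is needed for Theorem \ref{T4}. Theorems \ref{T2} and \ref{T3} are deduced last.

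\subsection{Proof of Theorem \ref{T1}}

Let $\Lambda_n$ be the degree $n$ part of $\CC[p_1,p_2,\dots]$, where $\deg p_k=k$, and let $\partial_k=\partial/\partial p_k$. The substitution $p_k=\sum_iy_i^k$ maps $\Lambda_n$ onto $\Lambda_{n,m}$, bijectively if $m\ge n$. By the chain rule it intertwines $\Delta_\alpha-n(m-1)$ with
\begin{equation}\label{Dal}
\mathcal D_\alpha=\frac{\alpha-1}{2}\sum_k k(k-1)p_k\partial_k+\frac12\sum_{k,l\ge1}\big((k+l)p_kp_l\partial_{k+l}+\alpha\,kl\,p_{k+l}\partial_k\partial_l\big).
\end{equation}

Let $X$ be the Hilbert scheme of ideals $I\subset\CC[x,y]$ of colength $n$. It is smooth and carries an action of $\TT=(\CC^*)^2$. The fixed points are the monomial ideals $I_\kappa=(x^{j-1}y^{i-1}:(i,j)\notin\kappa)$. Let $\mathcal V$ be the vector bundle with fiber $\CC[x,y]/I$, and let $\TT_{a,b}=\{(z^a,z^b):z\in\CC^*\}$.

We quote three results. Part (i) below is the case $q=0$ of Theorem 1 in Okounkov and Pandharipande (2010), together with their (3), (6) and (13). Part (ii) is from Chapter 5 of Nakajima (1999). Part (iii) is Theorem 1.1 of Buryak and Feigin (2013).

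\begin{lemma}\label{known}
(i) There is an isomorphism $H^*_\TT(X)\cong\Lambda_n\otimes\CC[t_1,t_2]$ of $\CC[t_1,t_2]$-modules under which multiplication by $c_1(\mathcal V)$ becomes
\begin{equation}\label{MD}
-\frac{t_1+t_2}{2}\sum_k k(k-1)p_k\partial_k+\frac12\sum_{k,l\ge1}\big(t_1t_2(k+l)p_kp_l\partial_{k+l}-kl\,p_{k+l}\partial_k\partial_l\big).
\end{equation}
The restriction of $c_1(\mathcal V)$ to $I_\kappa$ is $-\sum_{(i,j)\in\kappa}((j-1)t_1+(i-1)t_2)$.

(ii) Put $G=\sum_{(i,j)\in\kappa}z_1^{j-1}z_2^{i-1}$ and $\bar G=G(z_1^{-1},z_2^{-1})$. The tangent space at $I_\kappa$ has character
\[
\sum_{\text{cells}}\big(z_1^{\arm+1}z_2^{-\leg}+z_1^{-\arm}z_2^{\leg+1}\big)=\bar G+z_1z_2G-(1-z_1)(1-z_2)G\bar G.
\]

(iii) If $P_n(z)=\sum_j z^j\dim H^{2j}(X^{\TT_{a,b}})$, then
\[
\sum_{n\ge0}P_n(z)w^n=\prod_{(a+b)\nmid i}\frac1{1-w^i}\prod_{i\ge1}\frac1{1-zw^{(a+b)i}}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T1}]
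{\it Step 1: the fixed locus.} Give $x$ and $y$ the degrees $a$ and $b$. The fixed locus of $\TT_{a,b}$ is smooth and consists of the homogeneous ideals. It is a disjoint union of varieties $X_h$, indexed by the Hilbert series $h$ of $\CC[x,y]/I$. The ideal $I_\kappa$ has Hilbert series
\[
h_\kappa(z)=\sum_{(i,j)\in\kappa}z^{a(j-1)+b(i-1)}.
\]
Each $X_h$ is a closed subvariety of a product of Grassmannians, one for each degree, and $\det\mathcal V$ is the product of their Pl\"ucker bundles. So $X_h$ is projective and $\det\mathcal V$ is ample on it.

The tangent weights of $X_h$ at $I_\kappa$ are those in Lemma \ref{known}(ii) that are trivial on $\TT_{a,b}$. They are $c^-(\kappa)$ positive powers and $c^+(\kappa)$ negative powers of $z_1^bz_2^{-a}$. Their total number is the constant term of the character at $(z_1,z_2)=(z^a,z^b)$, so it is a function $d(h)$ of $h$ alone. Every component of $X_h$ contains a $\TT$-fixed point, hence $X_h$ has pure dimension $d(h)$. By the Bia{\l}ynicki-Birula decomposition, $X_h$ has no odd cohomology and
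\begin{equation}\label{betti}
\dim H^{2j}(X_h)=\#\{\kappa:\ h_\kappa=h,\ c^-(\kappa)=j\}.
\end{equation}

{\it Step 2: localization.} Since $H^*_\TT(X)$ is free, the $\TT_{a,b}$-equivariant cohomology of $X$ is obtained by putting $(t_1,t_2)=(au,bu)$. By the localization theorem, restriction to the fixed locus is an isomorphism once $u$ is inverted. Set $u=1$. Then the operator (\ref{MD}) at $(t_1,t_2)=(a,b)$ is similar to multiplication by $-h'(1)+c_1(\mathcal V|_{X_h})$ on $\bigoplus_hH^*(X_h)$, where the Chern class is now the ordinary one.

On the other hand, conjugation by the automorphism $p_k\mapsto p_k/a$ turns the same operator into $b\mathcal D_\alpha$. Also $n(m-1)-h_\kappa'(1)/b=\lambda_\kappa$. Thus $\Delta_\alpha$ is similar to a direct sum over $h$, and the summand on $H^*(X_h)$ is the common value of $\lambda_\kappa$ for $h_\kappa=h$ plus multiplication by an ample class.

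{\it Step 3: the blocks.} By the hard Lefschetz theorem, this multiplication is the raising operator of an $\mathfrak{sl}_2$-action in which $H^{2j}(X_h)$ has weight $2j-d(h)$. By (\ref{betti}) the weights are the numbers $-W(\kappa)$ with $h_\kappa=h$, and they are symmetric about $0$. A block of size $k$ has weights $k-1,k-3,\dots,1-k$. It contains exactly one of $s,s+1$ if $k>s$, and neither otherwise. This proves (i).

A connected component of dimension $j$ contributes one block of size $j+1$ and no larger block. By Lemma \ref{known}(iii) the leading term of $P_n(z)$ is $p(e)z^d$. So the largest dimension of a component is $d$, and $p(e)$ components attain it. This proves (ii).
\end{proof}

We record for later use that
\begin{equation}\label{sym}
W(\kappa)=d(h_\kappa)-2c^-(\kappa),\qquad \sum_{\kappa:\,h_\kappa=h}W(\kappa)=0\quad\text{for each }h.
\end{equation}

\subsection{Proof of Theorem \ref{T4}}

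Throughout this section $\PP$ is the uniform measure on the partitions of $n$, and $h=h_\kappa$. Lemmas \ref{code}--\ref{tree} describe $W$ given $h$. Lemmas \ref{ens}--\ref{var} describe a typical $h$.

Draw the cell $(i,j)$ as $[j-1,j]\times[i-1,i]$. The boundary of $\kappa$ is a lattice path that comes down the $y$-axis, takes east and south steps, and leaves along the $x$-axis. The {\it level} of a point $(x,y)$ is $ax+by$. An east step raises the level by $a$ and is written $\mathsf U$. A south step lowers it by $b$ and is written $\mathsf D$.

Let $w_v$ be the word that lists, in order, the steps starting at level $v$. Let $U_v$ and $D_v$ count its two letters, and put $L_v=U_v+D_v$. The east step of column $j$ starts at level
\[
Y_j=a(j-1)+bk_j',
\]
and the south step of row $i$ starts at level $ak_i+bi$. Summing geometric series gives
\begin{equation}\label{UD}
\sum_vU_vz^v=\frac1{1-z^a}-(1-z^b)h(z),\qquad \sum_vD_vz^v=\frac{z^b}{1-z^b}-z^b(1-z^a)h(z).
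\end{equation}
So $h$ and the counts $(U_v,D_v)$ determine each other.

Put $K=\deg h+a+b+1$ and $\rho=abK$. The part of the path from $(0,aK)$ to $(bK,0)$ starts and ends at level $\rho$. In between it stays below $\rho$, and it contains all the points of the path below that level. Put $V=\{v<\rho:L_v\ge1\}$. This part of the path is an Eulerian circuit of a directed multigraph $\mathcal G$ on $V\cup\{\rho\}$. The graph is determined by $h$ and has $(a+b)K$ edges, only one of which leaves $\rho$.

For $v\in V$ let $\eta_v=1$ if $w_v$ ends in $\mathsf D$, and $\eta_v=0$ otherwise. Let $w_v'$ be $w_v$ without its last letter. It has $U_v'=U_v-1+\eta_v$ letters $\mathsf U$ and $D_v'=D_v-\eta_v$ letters $\mathsf D$. An {\it inversion} of a word is a pair consisting of a $\mathsf U$ and a later $\mathsf D$. The next lemma is a probabilistic reading of the encoding of Loehr and Warrington (2009).

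\begin{lemma}\label{code}
(i) The last steps from the levels in $V$ form a spanning tree directed towards $\rho$. Given $h$, each such tree $\eta$ has probability proportional to
\begin{equation}\label{weight}
\prod_{v\in V}(U_v/L_v)^{1-\eta_v}(D_v/L_v)^{\eta_v}.
\end{equation}
Given $(h,\eta)$, the words $w_v'$ are independent uniform arrangements of their letters.

(ii) Let $Z_v$ be the number of inversions of $w_v'$ minus $U_v'D_v'/2$. Then
\begin{equation}\label{dec}
W=T-2\sum_{v\in V}Z_v,\qquad T=-\sum_{v\in V}L_v\big(\eta_v-\E(\eta_v\mid h)\big).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{code}]
We do not distinguish parallel edges. An Eulerian circuit of $\mathcal G$ from $\rho$ is then a lattice path from $(0,aK)$ to $(bK,0)$. By (\ref{UD}) it bounds a partition with Hilbert series $h$. So, given $h$, the circuit is uniform.

By the BEST correspondence [Stanley (1999), proof of Theorem 5.6.2], a family of words with the prescribed letter counts comes from an Eulerian circuit if and only if its last letters form a spanning tree directed towards $\rho$. The $v$th factor in (\ref{weight}) is the proportion of words at $v$ with the required last letter. This proves (i).

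The cell $(i,j)$ belongs to $\kappa$ exactly when the east step of column $j$ precedes the south step of row $i$. Their starting levels then differ by $a(\arm+1)-b\cdot\leg$. Hence $c^-(\kappa)$ is the total number of inversions of the words $w_v$, $v\in V$. Twice the number of inversions of $w_v$ is
\[
2Z_v+U_v'D_v'+2\eta_vU_v=2Z_v+(U_v-1)D_v+L_v\eta_v.
\]
By (\ref{sym}), the identity (\ref{dec}) therefore holds up to an added function of $h$. Both sides have mean zero given $h$, so this function vanishes.
\end{proof}

Given $(h,\eta)$, each $Z_v$ is a centered Mann-Whitney statistic. We need bounds that are uniform in its parameters.

\begin{lemma}\label{MW}
Let $Z$ be the centered number of inversions in a uniform arrangement of $U$ letters $\mathsf U$ and $D$ letters $\mathsf D$. Then $\tau^2:=\Var Z=UD(U+D+1)/12$ and $\E Z^4\le3\tau^4$. Moreover, with an absolute constant $c>0$,
\[
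|\E e^{itZ}|\le\exp\big(-c\min(1,\tau^2t^2)\big),\qquad |t|\le\pi.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{MW}]
We may assume $UD>0$. The inversions are counted by the Gaussian polynomial $\prod_{i=1}^U(1-z^{D+i})/(1-z^i)$. The uniform law on $k$ consecutive integers has variance $(k^2-1)/12$ and fourth cumulant $-(k^4-1)/120$. Adding and subtracting cumulants gives the variance and shows that the fourth cumulant of $Z$ is not positive.

The coefficients of a Gaussian polynomial are symmetric and unimodal (Sylvester, 1878). So the law of $Z$ is a mixture, over a random $k$, of centered uniform laws on $k$ points with unit spacing. The conditional variance $\theta=(k^2-1)/12$ satisfies $\E\theta=\tau^2$ and $\E\theta^2\le\E Z^4\le3\tau^4$. By the Paley-Zygmund inequality, $\theta\ge\tau^2/2$ with probability at least $1/12$. It remains to average the elementary bound
\[
\Big|\frac{\sin(kt/2)}{k\sin(t/2)}\Big|\le1-c\min\big(1,(k^2-1)t^2\big),\qquad |t|\le\pi.\qedhere
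\]
\end{proof}

If $a=1$, the path cannot skip a level on its way up. Then every $\eta_v$ is $0$ and $T=0$. In general the tree is random, and we show that its correlations have short range for every $h$.

\begin{lemma}\label{tree}
For every $h$ we have $\E(T^2\mid h)\le C\log K\sum_{v\in V}L_v^2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{tree}]
All probabilities in this proof are conditional on $h$.

{\it Step 1: cycles.} The graph on $\Z$ with edges $v\to v+a$ and $v\to v-b$ is the square lattice modulo the translation $(b,-a)$. It is drawn without crossings on the cylinder $\R^2/\Z(b,-a)$. A simple directed cycle lifts to an east-south path with displacement $k(b,-a)$ for some $k\ge1$. A simple closed curve winds around a cylinder at most once, so $k=1$.

Thus each simple directed cycle has $a+b$ edges, its levels lie in an interval of length $ab$, and it separates the two ends of the cylinder. We say that a vertex not on the cycle is {\it above} or {\it below} it according to its side. A vertex whose level is larger (smaller) than all levels of the cycle is above (below) it.

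The in-degrees and out-degrees of $\mathcal G$ agree, so its edges can be partitioned into simple directed cycles. Fix such a partition, and let $\mu(\cy)\le K$ be the number of copies of the cycle $\cy$ in it. Call $\cy$ {\it heavy} if $\mu(\cy)\ge1$ and $\mu(\cy')\le2\mu(\cy)$ for every cycle $\cy'$ that meets $\cy$.

From a cycle that is not heavy we can pass to one that meets it and has more than twice its multiplicity. This can be repeated at most $\log_2K$ times. So each $v\in V$ is within distance $C\log K$ of all the levels of some heavy cycle. Also, at most $2^{a+b}$ different cycles pass through a vertex. Hence $L_u\le2^{a+b+1}\mu(\cy)$ at each vertex $u$ of a heavy cycle $\cy$, and each edge of $\cy$ has a factor at least $2^{-a-b-1}$ in (\ref{weight}).

{\it Step 2: regeneration.} Let $\cy$ be a heavy cycle that avoids $\rho$, so that $\rho$ is above it. Let $F_\cy$ be the event that the tree contains all edges of $\cy$ but one. We claim that
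\begin{equation}\label{regen}
\PP(F_\cy\mid\eta_u,\ u\notin\cy)\ge c_0:=2^{-(a+b)(a+b+2)}.
\end{equation}
Given a tree, choose a vertex of $\cy$ at the least tree distance from $\rho$. Its path to $\rho$ does not return to $\cy$. Redirect all the other vertices of $\cy$ along $\cy$. The result is a tree in $F_\cy$ with the same values off $\cy$. This map is at most $2^{a+b}$-to-one, and it multiplies the weight (\ref{weight}) by at least $2^{-(a+b)(a+b+1)}$. This proves (\ref{regen}).

On $F_\cy$, all vertices of $\cy$ lead to a single exit vertex. The path from there to $\rho$ cannot meet $\cy$ again, so it stays above $\cy$. Therefore no tree path that starts on or above $\cy$ goes below $\cy$. The only remaining constraint is that every vertex below $\cy$ should lead to $\cy$. Since (\ref{weight}) is a product, the conditional law of the values below $\cy$ is the same for all possible values on and above $\cy$ that satisfy $F_\cy$.

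{\it Step 3: covariances.} Let $v<v'$ be in $V$. Consecutive elements of $V$ differ by at most $a$. By Step 1 there are $k\ge c(v'-v)/\log K-1$ heavy cycles whose level ranges are disjoint and lie strictly between $v$ and $v'$.

Suppose $\PP(\eta_{v'}=1)>0$. Take two independent trees, one of them conditioned on $\eta_{v'}=1$. Go through the $k$ cycles from the top, revealing at each stage the values of both trees on and above the current cycle. By (\ref{regen}), at each stage both trees satisfy $F_\cy$ with conditional probability at least $c_0^2$. At the first such stage their conditional laws below $\cy$ agree. It follows that
\[
|\mathrm{Cov}(\eta_v,\eta_{v'})|\le(1-c_0^2)^k\le Ce^{-c(v'-v)/\log K}.
\]
This is trivially true also if $\PP(\eta_{v'}=1)=0$. Multiply by $L_vL_{v'}\le(L_v^2+L_{v'}^2)/2$ and sum.
\end{proof}

We turn to the counts $U_v$ and $D_v$, using the conditioning device of Fristedt (1993). Let $M_j$ be the number of parts equal to $j$, so that
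\[
Y_{j+1}-Y_j=a-bM_j.
\]
Put $\varepsilon=\pi/\sqrt{6n}$ and $q=e^{-\varepsilon}$. Let $\Q$ be the law on all partitions under which the $M_j$ are independent and geometric with ratio $q^j$, that is, $\Q(M_j=i)=(1-q^j)q^{ji}$. Then $\PP=\Q(\,\cdot\mid|\kappa|=n)$. Set
\[
r=\frac a{a+b},\qquad j_0=\Big[\frac{\log(1/r)}\varepsilon\Big],\qquad \sigma^2=a(a+b),\qquad N=\Big(\frac{2b}{\varepsilon\sigma}\Big)^{2/3}=b\gamma_n.
\]
If $M$ is geometric with ratio $r$, then $a-bM$ has mean $0$ and variance $\sigma^2$. So the drift of $Y$ changes sign at $j_0\asymp\sqrt n$. Let $\mathcal I=\{j:|j-j_0|\le n^{9/20}\}$. The following equivalence of ensembles is of a standard kind. We prove it because we need the uniform bound.

\begin{lemma}\label{ens}
We have $\Q(|\kappa|=n)\asymp n^{-3/4}$. The law of $(M_j)_{j\in\mathcal I}$ under $\PP$ has a density with respect to its law under $\Q$ that is bounded by $C$ and tends to $1$ in $\Q$-probability.
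\end{lemma}

\begin{proof}[Proof of Lemma \ref{ens}]
Work under $\Q$. Write $|\kappa|=S+S'$ with $S'=\sum_{j\in\mathcal I}jM_j$. Comparison with integrals gives
\[
\E|\kappa|=n+O(\sqrt n),\qquad \beta^2:=\Var S\asymp n^{3/2},\qquad \Var S'=O(n^{29/20}).
\]
The fourth central moments of the $jM_j$ have sum $O(n^{5/2})=o(\beta^4)$, so $S$ is asymptotically normal. The indices $j_0/4\le j\le j_0/2$ alone give, for $|t|\le\pi$,
\[
|\E e^{itS}|\le\exp\Big(-c\sum_{j_0/4\le j\le j_0/2}\sin^2\frac{jt}2\Big)\le\exp\big(-c\min(\sqrt n,\,n^{3/2}t^2)\big).
\]
By Fourier inversion, $\beta\,\Q(S=l)=(2\pi)^{-1/2}e^{-(l-\E S)^2/(2\beta^2)}+o(1)$ uniformly in $l$. Hence $\beta\,\Q(|\kappa|=n\mid S')$ is bounded and tends to $(2\pi)^{-1/2}$ in probability. Its mean is $\beta\,\Q(|\kappa|=n)$, and the density in question is this variable divided by its mean.
\end{proof}

Fix $A\ge1$. The {\it central section} of the path runs from the east step of column $j_0-[AN]$ to that of column $j_0+[AN]$, both included. Let $U_v^A$ and $D_v^A$ count its east and south steps from level $v$. Let $\ell_A$ be the local time of $B(t)+t^2$ over $|t|\le A$.

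\begin{lemma}\label{center}
The following hold under $\PP$, with constants that may depend on $A$ and $k$.

(i) For each integer $k\ge1$,
\[
\E\sum_v(U_v^A)^k=O(N^{(k+1)/2}),\qquad \E\big(\#\{v:U_v^A>0\}\big)^k=O(N^{k/2}).
\]

(ii) There are numbers $\delta_n\to0$ such that, with probability $1-O(n^{-1})$, every $v$ with $U_v^A+D_v^A\ge n^{1/20}$ satisfies $|D_v^A-\frac abU_v^A|\le\delta_nU_v^A$.

(iii) $\sigma^2N^{-2}\sum_v(U_v^A)^3$ converges weakly to $\int\ell_A(x)^3\,dx$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{center}]
The statements are unaffected by a common shift of the levels, so they involve only $(M_j)_{j\in\mathcal I}$. By Lemma \ref{ens} we may prove them under $\Q$. In the central section $q^j=r+O(\varepsilon N)$, and $\varepsilon N\asymp N^{-1/2}$.

{\it Step 1: proof of (i).} The Kolmogorov-Rogozin inequality gives $\Q(Y_j=Y_{j'})\le C(1+|j-j'|)^{-1/2}$ in the central section. The sum $\sum_v(U_v^A)^k$ counts the $k$-tuples of indices at which $Y$ takes a common value. Ordering the indices and using the independence of the increments gives the first bound. Next, $Y_j-Y_{j_0}$ has mean $O(\varepsilon N^2)=O(\sqrt N)$, and its increments have uniformly bounded moments of each order. The second bound follows from the inequalities of Doob and Rosenthal.

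{\it Step 2: proof of (ii).} After its first step, the section can be generated by coin tosses: at abscissa $j$ the path goes south with probability $q^j$ and east otherwise. Measure levels from the start of the section. For a fixed level, let $\zeta_i$ be the indicator that the $i$th toss made at this level gives a south step, minus the conditional probability of that outcome. Put $\zeta_i=0$ if there is no such toss. These are martingale differences bounded by $1$. By Azuma's inequality,
\[
\Q\big(|\zeta_1+\dots+\zeta_l|>\sqrt l\log n\big)\le2e^{-(\log n)^2/2}.
\]
Except with exponentially small probability the section has at most $n$ steps. A union bound over $O(n)$ levels and $l\le n$ shows that, with probability $1-O(n^{-1})$,
\[
|D_v^A-rl_v|\le1+\sqrt{l_v}\log n+O(\varepsilon N\,l_v)\quad\text{for all }v,\qquad l_v:=U_v^A+D_v^A.
\]
Since $r/(1-r)=a/b$, this gives (ii).

{\it Step 3: proof of (iii).} Define
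\[
B_n(t)=\frac{Y_{j_0+[Nt]}-Y_{j_0}}{\sigma\sqrt N},\qquad \ell^{(n)}(x)=\frac{\sigma}{\sqrt N}\,U^A_{Y_{j_0}+[\sigma\sqrt Nx]}.
\]
The quantity in (iii) is $\int(\ell^{(n)})^3$. First replace $\Q$ by the law $\Q_0$ under which the $M_j$ in the central section all have ratio $r$. Then $B_n\to B$ on $[-A,A]$ by Donsker's theorem. We show that $\int(\ell^{(n)})^3$ converges jointly with $B_n$, by smoothing as in Kesten and Spitzer (1979).

An increment takes the coprime values $a$ and $a-b$ with positive probability. So its characteristic function $\phi$ satisfies $|1-\phi(t)|\ge ct^2$ on $[-\pi,\pi]$. Summing geometric series gives $\E|\sum_vU^A_ve^{itv}|^2=O(N/t^2)$. By Parseval's identity,
\[
\E\sum_v(U^A_{v+k}-U^A_v)^2=O(N|k|),\qquad k\in\Z.
\]
Hence $\E\|\ell^{(n)}(\cdot+x)-\ell^{(n)}\|_2^2=O(|x|+N^{-1/2})$. Step 1 applies to $\Q_0$ too, and gives $\E\|\ell^{(n)}\|_4^4=O(1)$.

Let $\psi_\delta$ be a smooth probability density supported in $[-\delta,\delta]$. By interpolation between $L^2$ and $L^4$, $\|\ell^{(n)}-\ell^{(n)}*\psi_\delta\|_3\to0$ in probability when $n\to\infty$ and then $\delta\to0$. For fixed $\delta$, the function $\ell^{(n)}*\psi_\delta$ is uniformly within $o(1)$ of $\int_{-A}^A\psi_\delta(\cdot-B_n(t))\,dt$, which depends continuously on the path. Its support is bounded in probability. This proves joint convergence to $B$ and the integral of the cube of its local time over $[-A,A]$.

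Finally, write $\varepsilon^{-1}\log(1/r)=j_0+\vartheta$ with $0\le\vartheta<1$. The density $d\Q/d\Q_0$ is proportional to
\[
\exp\Big(\frac\varepsilon b\sum_{-[AN]\le i<[AN]}(i-\vartheta)(Y_{j_0+i+1}-Y_{j_0+i})\Big).
\]
We chose $N$ so that $\varepsilon\sigma N^{3/2}/b=2$. Apply summation by parts to the exponent and Taylor's formula to the normalizing constant. This shows that the density converges, jointly with the variables above, to
\[
\exp\Big(\int_{-A}^A2t\,dB(t)-\frac12\int_{-A}^A4t^2\,dt\Big).
\]
The limit has mean one, so the densities are uniformly integrable. By the Cameron-Martin theorem this density changes $B(t)$ into $B(t)+t^2$, and (iii) follows.
\end{proof}

We next show that the rest of the path contributes little. By Lemma \ref{MW},
\[
\tau_v^2:=\Var(Z_v\mid h,\eta)=\frac{U_v'D_v'L_v}{12}.
\]
From now on $\|\cdot\|_3$ denotes the $\ell^3$ norm over $v\in V$. Erd\H{o}s and Lehner (1941) proved that $k_1$ and $k_1'$ are $O_p(\sqrt n\log n)$. Since $\deg h\le ak_1+bk_1'$, we get
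\begin{equation}\label{size}
|V|\le\sum_{v\in V}L_v\le(a+b)K=O_p(\sqrt n\log n).
\end{equation}

\begin{lemma}\label{var}
Under $\PP$ we have $\sum_{v\in V}L_v^3=O_p(N^2)$ and $\max_{v\in V}L_v^3=o_p(N^2)$. Moreover, $4\gamma_n^{-2}\sum_{v\in V}\tau_v^2$ converges weakly to $\Theta^2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{var}]
{\it Step 1: returns to a level.} For $j\ge j_0+2$ let $R_j=\#\{j'\ge j:Y_{j'}=Y_j\}$. For $j\le j_0-2$ let $R_j=\#\{j'\le j:Y_{j'}=Y_j\}$. With $\mu_j=\min(1,\varepsilon|j-j_0|)$, we claim that
\begin{equation}\label{ret}
\Q(R_j>i)\le(1-c\mu_j)^i,\qquad i\ge0.
\end{equation}
Read $Y$ from $j$ in the direction away from $j_0$. For $j>j_0$ its increments stochastically dominate i.i.d. copies of $a-bM$, where $M$ is geometric with ratio $q^j$. For $j<j_0$ they dominate i.i.d. copies of $bM-a$, where $M$ has ratio $\min(q^j,(1+r)/2)$.

In both cases the comparison walk has mean increment at least $c\mu_j$. Its first strict ascending ladder height has mean at most $C$, because the increments are either bounded above or have a geometric upper tail with ratio bounded away from $1$. By duality and Wald's identity, the probability that such a walk stays strictly above its starting point forever is the mean increment divided by the mean ladder height. This is at least $c\mu_j$. Applying the same bound at each successive return gives (\ref{ret}).

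{\it Step 2: east steps outside the central section.} First take the columns $j\in\mathcal I$ with $|j-j_0|>AN$. The sum over levels of the cubes of their visit counts is at most $12\sum R_j^2$, summed over these $j$. By (\ref{ret}) its $\Q$-mean is at most
\[
C\sum_{i>AN}(\varepsilon i)^{-2}\le CN^2/A.
\]
The sum of cubes depends only on $(M_j)_{j\in\mathcal I}$. By Lemma \ref{ens} the same bound holds under $\PP$, with $C$ independent of $A$.

Next take the columns $j\notin\mathcal I$. Only those with $j\le bK\le Cn$ can have $Y_j\in V$, and they have $\mu_j\ge cn^{-1/20}$. By (\ref{ret}) and $\Q(|\kappa|=n)\ge cn^{-3/4}$, all of them satisfy $R_j\le n^{1/20}\log^2n$ with $\PP$-probability tending to one. By (\ref{size}) the corresponding sum of cubes is $O_p(n^{3/5}\log^5n)=o_p(N^2)$. Together these estimates give
\begin{equation}\label{tail}
\lim_{A\to\infty}\limsup_{n\to\infty}\PP\big(\|U-U^A\|_3>\delta N^{2/3}\big)=0\qquad\text{for each }\delta>0.
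\end{equation}

{\it Step 3: south steps.} Between two south steps from level $v$, the path must take an east step from a level in $[v-a,v-1]$. Apply this to the two parts of the path outside the central section. We get
\[
D_v-D_v^A\le2+\sum_{u=v-a}^{v-1}(U_u-U_u^A).
\]
Hence $\|D-D^A\|_3\le2|V|^{1/3}+a\|U-U^A\|_3$, and (\ref{tail}) also holds with $D$ in place of $U$.

By Lemma \ref{center}(i), $\|U^A\|_3=O_p(N^{2/3})$. The levels with $U_v^A+D_v^A<n^{1/20}$ contribute at most $n^{1/10}\sum_{v\in V}L_v=o_p(N^2)$ to $\|U^A+D^A\|_3^3$. So Lemma \ref{center}(ii) gives $\|D^A-\frac abU^A\|_3=o_p(N^{2/3})$. Letting $A\to\infty$, we obtain
\begin{equation}\label{ratio}
\|U\|_3=O_p(N^{2/3}),\qquad \Big\|D-\frac abU\Big\|_3=o_p(N^{2/3}).
\end{equation}

{\it Step 4: conclusion.} The first assertion follows from (\ref{ratio}). Lemma \ref{center}(i) with $k=4$ gives $\max_vU_v^A=O_p(N^{5/8})$. With (\ref{tail}) and (\ref{ratio}), this proves the second assertion.

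A level outside $V$ carries at most one east step, so restricting the sum in Lemma \ref{center}(iii) to $V$ changes it by $O(AN)$. Also $\int\ell_A^3$ increases to $\int\ell^3=3\Theta^2$ as $A\to\infty$. By (\ref{tail}), therefore, $\sigma^2N^{-2}\|U\|_3^3\to3\Theta^2$ weakly. Finally, $U'$ and $D'$ differ from $U$ and $D$ by at most $|V|^{1/3}=o_p(N^{2/3})$ in norm. H\"older's inequality and (\ref{ratio}) now give
\[
4\sum_{v\in V}\tau_v^2=\frac13\cdot\frac ab\cdot\frac{a+b}b\,\|U\|_3^3+o_p(N^2)=\frac{\sigma^2}{3b^2}\|U\|_3^3+o_p(N^2).
\]
Since $N=b\gamma_n$, the last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
{\it Step 1: weak convergence.} By the Cauchy-Schwarz inequality, (\ref{size}) and Lemma \ref{var},
\[
\sum_{v\in V}L_v^2\le\Big(\sum_{v\in V}L_v\Big)^{1/2}\Big(\sum_{v\in V}L_v^3\Big)^{1/2}=O_p(n^{7/12}\log n).
\]
Since $7/12<2/3$, Lemma \ref{tree} shows that $T=o_p(\gamma_n)$.

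Given $(h,\eta)$, the $Z_v$ are independent and centered. By Lemmas \ref{MW} and \ref{var}, the sum of their fourth moments is at most $C\max_vL_v^3\sum_vL_v^3=o_p(\gamma_n^4)$. Lyapunov's estimate therefore gives, for each fixed $u$,
\[
\E\Big[\exp\Big(-\frac{2iu}{\gamma_n}\sum_vZ_v\Big)\,\Big|\,h,\eta\Big]=\exp\Big(-\frac{2u^2}{\gamma_n^2}\sum_v\tau_v^2\Big)+o_p(1).
\]
By (\ref{dec}), Lemma \ref{var} and bounded convergence,
\begin{equation}\label{cf}
\E e^{iuW/\gamma_n}\to\E e^{-u^2\Theta^2/2}.
\end{equation}

{\it Step 2: an integrable bound.} Let $\widetilde W$ be either $[W/2]$ or $[(W+1)/2]$. We claim that, for large $n$,
\begin{equation}\label{dom}
|\E e^{iu\widetilde W/N}|\le\frac C{1+u^2},\qquad |u|\le\pi N.
\end{equation}
By (\ref{sym}) the parity of $W$ is determined by $h$. So $\widetilde W+\sum_vZ_v$ is a function of $(h,\eta)$, and Lemma \ref{MW} gives
\begin{equation}\label{prod}
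|\E e^{iu\widetilde W/N}|\le\E\exp\Big(-c\sum_{v\in V}\min\big(1,\tau_v^2u^2N^{-2}\big)\Big).
\end{equation}

We may assume $|u|\ge1$. Put $\omega=|u|^{1/20}$ and use the central section with $A=1$. Consider the event that the conclusion of Lemma \ref{center}(ii) holds and
\[
\#\{v:U_v^1>0\}\le\omega\sqrt N,\qquad \sum_v(U_v^1)^2\le\omega N^{3/2}.
\]
H\"older's inequality gives $(\sum_v(U_v^1)^2)^k\le(2N+1)^{k-1}\sum_v(U_v^1)^{k+1}$, and the right side has mean $O(N^{3k/2})$. By Lemma \ref{center} and Markov's inequality with $k=40$, the event fails with probability $O(\omega^{-40}+n^{-1})=O(u^{-2})$.

On the event, the levels with $U_v^1\ge\sqrt N/(2\omega)$ carry at least $N/2$ east steps of the central section. By the Cauchy-Schwarz inequality there are at least $\sqrt N/(4\omega)$ such levels. Since $\sqrt N/(2\omega)\ge cn^{3/20}$, they belong to $V$ and Lemma \ref{center}(ii) applies to them. Each of them therefore has $\tau_v^2\ge cN^{3/2}\omega^{-3}$. So the sum in (\ref{prod}) is at least
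\[
c\min\big(\sqrt N/\omega,\ u^2\omega^{-4}\big)\ge c|u|^{9/20}.
\]
This proves (\ref{dom}).

{\it Step 3: inversion.} Since $|2\widetilde W-W|\le1$, the limit (\ref{cf}) also holds for $2\widetilde W$. By (\ref{dom}) the function $\E e^{-u^2\Theta^2/2}$ is integrable. Its integral is $\sqrt{2\pi}\,\E\Theta^{-1}$, so $\E\Theta^{-1}<\infty$. Its inverse Fourier transform $f$ is bounded and continuous. For $j\in\Z$,
\[
\frac{\gamma_n}2\,\PP(\widetilde W=j)=\frac1{2\pi}\int_{|u|\le\pi\gamma_n/2}e^{-2iuj/\gamma_n}\,\E e^{2iu\widetilde W/\gamma_n}\,du.
\]
By dominated convergence this is $f(2j/\gamma_n)+o(1)$, uniformly in $j$. The two choices of $\widetilde W$ cover even and odd $s$, and $f$ is uniformly continuous. The theorem follows.
\end{proof}

\subsection{Proofs of Theorems \ref{T2} and \ref{T3}}

Let $g_{n,m}(s)$ be the number of Jordan blocks of $\Delta_\alpha$ on $\Lambda_{n,m}$ with size greater than $s$.

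\begin{lemma}\label{count}
Uniformly in $m\ge\sqrt n\log n$ and integers $s\ge0$, we have $\dim\Lambda_{n,m}\sim p(n)$ and
\[
\frac{\gamma_n}{p(n)}\,g_{n,m}(s)=2f(s/\gamma_n)+o(1).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{count}]
For $m\ge n$ this follows from Theorems \ref{T1} and \ref{T4}. In general, $\Lambda_{n,m}$ is the quotient of $\Lambda_n$ by a $\mathcal D_\alpha$-invariant subspace. The dimension $e_{n,m}$ of this subspace is the number of partitions of $n$ with more than $m$ parts. By conjugation, $e_{n,m}\le\sum_{k>m}p(n-k)$.

The Hardy-Ramanujan formula $p(n)\sim e^{2\pi\sqrt{n/6}}/(4\sqrt3\,n)$ gives $p(n-k)\le Ce^{-\varepsilon k}p(n)$ for $k\le n/2$. It also shows that the terms with $k>n/2$ have sum $O(e^{-c\sqrt n}p(n))$. Hence
\[
e_{n,m}=O\big(n^{1/2-\pi/\sqrt6}\,p(n)\big)=o\big(p(n)/\gamma_n\big).
\]
For each eigenvalue, the partition formed by the block sizes of a quotient is contained in that of the original space [Macdonald (1995), Chapter II, (3.1)]. So passing to the quotient changes the number of blocks of size greater than $s$ by at most $e_{n,m}$.
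\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We saw above that $\E\Theta^{-1}<\infty$. The number of independent eigenfunctions is $g_{n,m}(0)$, and $2f(0)=\sqrt{2/\pi}\,\E\Theta^{-1}>0$. Now apply Lemma \ref{count}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Take $s=[x\gamma_n]$. In (i), the probability is $g_{n,m}(s)/g_{n,m}(0)$, which tends to $f(x)/f(0)$ by Lemma \ref{count}.

In (ii), the blocks of size at most $s$ have total dimension $\sum_{i=0}^{s-1}g_{n,m}(i)-s\,g_{n,m}(s)$. By Lemma \ref{count} and integration by parts,
\[
\PP(J_n\le x\gamma_n)\to2\int_0^xf(y)\,dy-2xf(x)=\E\int_0^{x/\Theta}\sqrt{\frac2\pi}\,y^2e^{-y^2/2}\,dy.
\]
The last integrand is the density of $(\xi_1^2+\xi_2^2+\xi_3^2)^{1/2}$.
\end{proof}

\section{Appendix}\label{app}

\begin{proof}[Verification of (\ref{mean})]
For $s<t$, the increment of $B(t)+t^2$ over $[s,t]$ has density
\[
\pi_{s,t}=\frac1{\sqrt{2\pi(t-s)}}\exp\Big(-\frac{(t-s)(t+s)^2}2\Big)
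\]
at zero. The moment formula for local times, integrated over the level, gives
\[
\E\int\ell^3=6\int_0^\infty\!\!\int_0^\infty\!\!\int_\R\pi_{t-u,t}\,\pi_{t,t+v}\,dt\,du\,dv.
\]
Now $u(2t-u)^2+v(2t+v)^2=(u+v)(2t-u+v)^2+uv(u+v)$. Integrating over $t$ yields
\[
\E\Theta^2=\frac1{\sqrt{2\pi}}\int_0^\infty\!\!\int_0^\infty\frac{e^{-uv(u+v)/2}}{\sqrt{uv(u+v)}}\,du\,dv.
\]
In the variables $x=u/(u+v)$ and $z=uv(u+v)/2$, the double integral is
\[
\frac{2^{1/6}}3\int_0^1\big(x(1-x)\big)^{-2/3}dx\int_0^\infty z^{-5/6}e^{-z}\,dz=\frac{2^{1/6}}3\cdot\frac{\Gamma(1/3)^2}{\Gamma(2/3)}\,\Gamma(1/6).
\]
The duplication formula $\Gamma(1/6)\Gamma(2/3)=2^{2/3}\sqrt\pi\,\Gamma(1/3)$ then gives (\ref{mean}).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BH} Bernevig, B. A. and Haldane, F. D. M. (2008). Model fractional quantum Hall states and Jack polynomials. {\it Phys. Rev. Lett.} 100, 246802.

\bibitem{Bu} Buryak, A. (2012). The classes of the quasihomogeneous Hilbert schemes of points on the plane. {\it Mosc. Math. J.} 12.

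\bibitem{BF} Buryak, A. and Feigin, B. L. (2013). Generating series of the Poincar\'e polynomials of quasihomogeneous Hilbert schemes. In {\it Symmetries, Integrable Systems and Representations}. Springer. arXiv:1206.5640.

\bibitem{EL} Erd\H{o}s, P. and Lehner, J. (1941). The distribution of the number of summands in the partitions of a positive integer. {\it Duke Math. J.} 8, 335--345.

\bibitem{Ev} Evain, L. (2004). Irreducible components of the equivariant punctual Hilbert schemes. {\it Adv. Math.} 185, 328--346.

\bibitem{FJMM} Feigin, B., Jimbo, M., Miwa, T. and Mukhin, E. (2002). A differential ideal of symmetric polynomials spanned by Jack polynomials at $\beta=-(r-1)/(k+1)$. {\it Int. Math. Res. Not.} arXiv:math/0112127.

\bibitem{Fr} Fristedt, B. (1993). The structure of random partitions of large integers. {\it Trans. Amer. Math. Soc.} 337, 703--735.

\bibitem{GORT} Griffin, M., Ono, K., Rolen, L. and Tsai, W.-L. (2021). Limiting Betti distributions of Hilbert schemes on $n$ points. arXiv:2112.05279.

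\bibitem{Gr} Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. {\it Probab. Theory Related Fields} 81, 79--109.

\bibitem{IY} Iarrobino, A. and Yam\'eogo, J. (2003). The family $G_T$ of graded Artinian quotients of $k[x,y]$ of given Hilbert function. {\it Comm. Algebra} 31.

\bibitem{JW} Jiang, T. and Wang, K. (2016). Statistical properties of eigenvalues of Laplace-Beltrami operators. arXiv:1602.00406.

\bibitem{KSp} Kesten, H. and Spitzer, F. (1979). A limit theorem related to a new class of self similar processes. {\it Z. Wahrsch. Verw. Gebiete} 50, 5--25.

\bibitem{KSa} Knop, F. and Sahi, S. (1997). A recursion and a combinatorial formula for Jack polynomials. {\it Invent. Math.} 128, 9--22.

\bibitem{Le} Lehn, M. (1999). Chern classes of tautological sheaves on Hilbert schemes of points on surfaces. {\it Invent. Math.} 136, 157--207.

\bibitem{LW} Loehr, N. A. and Warrington, G. S. (2009). A continuous family of partition statistics equidistributed with length. {\it J. Combin. Theory Ser. A} 116, 379--403.

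\bibitem{Ma} Macdonald, I. G. (1995). {\it Symmetric Functions and Hall Polynomials}, 2nd ed. Oxford University Press.

\bibitem{Na1} Nakajima, H. (1999). {\it Lectures on Hilbert Schemes of Points on Surfaces}. American Mathematical Society.

\bibitem{Na2} Nakajima, H. (2014). More lectures on Hilbert schemes of points on surfaces. arXiv:1401.6782.

\bibitem{OP} Okounkov, A. and Pandharipande, R. (2010). Quantum cohomology of the Hilbert scheme of points in the plane. {\it Invent. Math.} 179, 523--557. arXiv:math/0411210.

\bibitem{SV} Sergeev, A. N. and Veselov, A. P. (2014). Jack-Laurent symmetric functions for special values of parameters. arXiv:1401.3802.

\bibitem{St1} Stanley, R. P. (1989). Some combinatorial properties of Jack symmetric functions. {\it Adv. Math.} 77, 76--115.

\bibitem{St2} Stanley, R. P. (1999). {\it Enumerative Combinatorics}, Vol. 2. Cambridge University Press.

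\bibitem{Sy} Sylvester, J. J. (1878). Proof of the hitherto undemonstrated fundamental theorem of invariants. {\it Philos. Mag.} 5, 178--188.

\bibitem{Zh} Zhou, Y. (2026). Jordan blocks of quantum KdV from resonant BLZ polynomials at $c=-2$. arXiv:2612.01968.

\end{thebibliography}

\end{document}
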